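\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfBF}{\mathsf{BF}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of Bayesian DAG selection consistency\\
under equal error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data come from a linear acyclic structural equation model whose
errors are independent and share a variance, but are otherwise arbitrary.
Chaudhuri, Ni and Bhattacharya showed that a Gaussian working model with
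$g$-priors then yields a posterior that concentrates on the true directed
acyclic graph (DAG) at an explicit rate. We give a short, self-contained proof
of their theorem, with the same assumptions and the same rate. It rests on one
observation: along the order of a candidate DAG, each true error is independent
of the candidate parents of its node, up to and including the first node that
lacks a true parent. Graphs that omit an edge are then excluded by a variance
calculation at that one node, together with the inequality of arithmetic and
geometric means. Graphs that only add edges are excluded by Markov's inequality.
No Cholesky factorization, identifiability theorem or likelihood ratio
asymptotics is needed.
\end{abstract}

\section{Introduction}

Causal discovery asks which variables of a system act directly on which others,
when the system can be observed but not manipulated. The question arises
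throughout the biological and social sciences \citep{glymour2019}, and its answer
is commonly expressed as a directed acyclic graph (DAG). Conditional
independences determine only the Markov equivalence class of this graph, which
is the target of classical search procedures \citep{spirtes2001,chickering2002}.
Bayesian procedures return a distribution over graphs, and so also report how
far the data support each feature \citep{friedman2003}.

For a linear structural equation model (SEM), the graph itself is determined if
the errors are non-Gaussian \citep{shimizu2006} or have a common variance
\citep{peters2014,loh2014,chen2019}. In the latter setting,
\citet{chaudhuri2025} fit a Gaussian model with $g$-priors and show that the
posterior probability of the true DAG tends to one, whatever the error
distributions. Their result, Theorem~\ref{thm:main} below, is the subject of
this paper.

A proof has to exclude two kinds of graph, and existing arguments use separate
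tools for them. A graph that omits a true edge must be shown to have a strictly
larger total residual variance. The weak inequality follows from a determinant
identity and the inequality of arithmetic and geometric means (AM--GM), as in
\citet[Theorem~7]{loh2014}, and the work lies in the case of equality.
\citet[Appendix~B]{loh2014} settle that case with a uniqueness lemma for
permuted triangular factorizations. \citet{chang2024} and \citet{chaudhuri2025}
pass to the Cholesky factorization attached to each ordering, where equality
becomes a question of identifiability of the ordering, and \citet{changkim2025}
treat a wider class of variances by majorization. A graph that only adds edges
must be shown to gain little in fit. For this, \citet{chaudhuri2025} invoke the
limit theory for misspecified likelihood ratios \citep{vuong1989} and carry it
over to Bayes factors by a comparison lemma. \citet{chang2024}, who study a
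different posterior in growing dimension, assume Gaussian or sub-Gaussian tails.

We handle both kinds of graph with one statement, Lemma~\ref{lem:first}, whose
proof takes three sentences. If an edge is omitted, the lemma exhibits a node
with inflated residual variance. The AM--GM inequality is therefore strict from
the outset, and there is no case of equality to analyze. If no edge is omitted,
the lemma bounds the expected gain in fit by a constant, for every sample size.
The only limit theorem used is the weak law of large numbers.

The contribution is this shortening, and the ingredients have earlier sources.
Besides the determinant step of \citet{loh2014}, we borrow from
\citet[Lemmas~2 and~5]{chen2019} the idea of examining residual variances given
an ancestral set, which they apply recursively and we apply at a single node.
Bounding a projected error vector through its mean is a standard device in
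regression model selection; see, for example, \citet{shao1997}. Every step is
proved in the Appendix.

\paragraph*{Notations}
Let $\Gamma^p$ be the finite set of DAGs on $[p]=\{1,\dots,p\}$. For
$\gamma\in\Gamma^p$, the number of edges is $|\gamma|$ and the parent set of
node $j$ is $\pa^\gamma(j)$. Inclusion between graphs refers to their sets of
directed edges. A \emph{causal order} of $\gamma$ is a listing of the nodes in
which parents come before their children, and $\gamma$ is \emph{complete} if all
pairs of nodes are adjacent. A matrix $B\in\bR^{p\times p}$ is \emph{supported
on} $\gamma$ if $B_{jk}=0$ whenever $k\notin\pa^\gamma(j)$. In that case a
causal order makes $I_p-B$ unit triangular, so $\det(I_p-B)=1$. Index sets used
as subscripts select subvectors and submatrices. The dimension $p$ is fixed, and
$\sfE$, $O_p$ and $o_p$ refer to the true distribution of the data.

\section{Structural causal model}

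Let $\gamma^*\in\Gamma^p$ be the true DAG, with parent sets $\pa^*(j)$. The
random vector $X=(X_1,\dots,X_p)^\T$ solves
\begin{equation}\label{eq:sem}
X_j=\sum_{k\in\pa^*(j)}B^*_{jk}X_k+\epsilon_j,\qquad j\in[p],
\end{equation}
where $B^*$ is supported on $\gamma^*$ and $B^*_{jk}\neq0$ for all
$k\in\pa^*(j)$. The errors are independent, with mean zero and common variance
$\sigma^2\in(0,\infty)$. Since $X=(I_p-B^*)^{-1}\epsilon$, the vector $X$ is
centered, and $\Sigma:=\cov(X)$ is positive definite with
$\det\Sigma=\sigma^{2p}$.

We measure the fit of a candidate $\gamma$ by its total residual variance,
\[
r^\gamma:=\sum_{j=1}^p r_j^\gamma,\qquad
r_j^\gamma:=\min_\beta\ \sfE\big(X_j-X_{\pa^\gamma(j)}^\T\beta\big)^2 .
\]
Call node $j$ \emph{deficient} in $\gamma$ if
$\pa^*(j)\not\subseteq\pa^\gamma(j)$. Thus $\gamma\supseteq\gamma^*$ exactly
when no node is deficient. A deficient node need not be poorly predicted, as the
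next example shows.

\begin{example}
Let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$ and $X_3=2X_2+\epsilon_3$, with
$\sigma^2=1$, and let $\gamma$ be the reversed chain $3\to2\to1$. Then
$(r_3^\gamma,r_2^\gamma,r_1^\gamma)=(9,\,2/9,\,1/2)$. Nodes $3$ and $2$ are both
deficient, but only node $3$, which comes first in $\gamma$, has residual
variance above $\sigma^2$.
\end{example}

Node $2$ does well here because its candidate parent carries information about
$\epsilon_2$. This cannot happen until a deficient node has been passed.

\begin{lemma}\label{lem:first}
Fix $\gamma\in\Gamma^p$ and a causal order of $\gamma$. If no node strictly
before $j$ is deficient, then $\epsilon_j$ is independent of $X_{\pa^\gamma(j)}$.
\end{lemma}

The lemma covers every node of a supergraph of $\gamma^*$, including $\gamma^*$
itself, and the first deficient node of any other graph. In
Appendix~\ref{app:gap} we prove it and deduce the following result, which is due
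to \citet{loh2014} and is Theorem~1 of \citet{chaudhuri2025}.

\begin{theorem}\label{thm:gap}
If $\gamma\supseteq\gamma^*$, then $r^\gamma=p\sigma^2$. For every other
$\gamma\in\Gamma^p$, we have $r^\gamma>p\sigma^2$.
\end{theorem}

The data $D_n$ consist of $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X$.
Let $X_{j,n},\epsilon_{j,n}\in\bR^n$ hold the $n$ values of $X_j$ and of
$\epsilon_j$. Let $D_{j,n}^\gamma$ be the matrix with columns $X_{k,n}$,
$k\in\pa^\gamma(j)$, and let $P_{j,n}^\gamma$ be the orthogonal projection onto
its column space, which is zero if $j$ has no parents. Put
\[
\widehat\Sigma_n:=\frac1n\sum_{i=1}^nX^{(i)}X^{(i)\T},\qquad
V_n:=\tr\widehat\Sigma_n,\qquad
R_n^\gamma:=\frac1n\sum_{j=1}^p\big\|(I_n-P_{j,n}^\gamma)X_{j,n}\big\|^2 .
\]

\section{Bayesian method}

The procedure of \citet{chaudhuri2025} attaches to each $\gamma$ the working
model
\[
X_j=X_{\pa^\gamma(j)}^\T b_j+e_j,\qquad
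e_j\overset{\rm ind}{\sim}\mathrm N(0,\theta),\qquad j\in[p],
\]
together with the $g$-priors of \citet{zellner1986} and an improper prior on the
variance,
\begin{equation}\label{eq:prior}
b_j\mid\theta\ \overset{\rm ind}{\sim}\
\mathrm N\big(0,\,g\theta(D_{j,n}^{\gamma\,\T}D_{j,n}^\gamma)^{-1}\big),
\qquad \pi_\theta(\theta)\propto1/\theta .
\end{equation}
The marginal likelihood $m(D_n\mid\gamma)$ is the integral of the working
likelihood against \eqref{eq:prior}.

The inverses in \eqref{eq:prior} exist whenever $\widehat\Sigma_n$ is
nonsingular. This event can fail, for instance when the errors are discrete, but
its probability tends to one because $\widehat\Sigma_n\to\Sigma$ in probability.
All formulas involving the marginal likelihood or the posterior are understood
on this event. How the posterior is defined elsewhere has no effect on $O_p$ and
$o_p$ statements.

The usual conjugate calculation gives the following form of Lemma~1 of
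\citet{chaudhuri2025}. It is carried out in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:marg}
Up to a factor that does not depend on $\gamma$,
\[
m(D_n\mid\gamma)\ \propto\ (1+g)^{-|\gamma|/2}\,(R_n^\gamma+V_n/g)^{-np/2}.
\]
\end{lemma}

\section{Consistent DAG selection}

A prior $\pi$ on $\Gamma^p$ gives the posterior
$\pi(\gamma\mid D_n)\propto\pi(\gamma)\,m(D_n\mid\gamma)$. We can now state the
main theorem.

\begin{theorem}[{\citealp[Theorem~2]{chaudhuri2025}}]\label{thm:main}
Take $g=n$, and let the ratios $\pi(\gamma)/\pi(\gamma')$,
$\gamma,\gamma'\in\Gamma^p$, be bounded by a constant $C$. Then
$\delta^*:=\min_{\gamma\not\supseteq\gamma^*}\log\{r^\gamma/(p\sigma^2)\}$ is
positive, and
\[
1-\pi(\gamma^*\mid D_n)\ \le\ n^{-1/2}\exp\{O_p(1)\}
+(1+n)^{|\gamma^*|/2}\exp\Big\{-\frac{np}{2}\big(\delta^*+o_p(1)\big)\Big\}.
\]
The first term can be omitted when $\gamma^*$ is complete.
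\end{theorem}

If $\gamma^*$ has no edges, the minimum is over the empty set, and we read
$\delta^*$ as $\infty$ and the second term as zero. The proof is in
Appendix~\ref{app:main}. The second term accounts for graphs that omit an edge,
and follows from Theorem~\ref{thm:gap} and the law of large numbers. The first
accounts for strict supergraphs, for which Lemma~\ref{lem:first} bounds the mean
of $n(R_n^{\gamma^*}-R_n^\gamma)$ by $\sigma^2|\gamma|$.

This route also makes it plain that two moments suffice. General likelihood
ratio theory asks for square-integrable scores. The score for $\theta$ is
quadratic in the errors, so a direct appeal to that theory calls for fourth
moments. The theorem does not assume these, and the $t_3$ error in the
simulation of \citet{chaudhuri2025} does not have them.

\section{Sharpness of the bound}

The formulas in the proof also show that the rate cannot be improved, and they
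give an explicit bound on the exponent. These facts are not needed for
Theorem~\ref{thm:main}, and are proved separately in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Assume the conditions of Theorem~\ref{thm:main}, and let $p\ge2$.
\begin{enumerate}
\item[(i)] If $\gamma^*$ is not complete, then
$1-\pi(\gamma^*\mid D_n)\ge(1+C\sqrt{1+n})^{-1}$ for every dataset with
nonsingular $\widehat\Sigma_n$.
\item[(ii)] If $\gamma^*$ is complete, then
$n^{-1}\log\{1-\pi(\gamma^*\mid D_n)\}\to-p\delta^*/2$ in probability.
\item[(iii)] If $\gamma^*$ has at least one edge, then
\[
\delta^*\ge\log\Big\{1+\frac{\tau-\log(1+\tau)}{p}\Big\},
\qquad\text{where}\quad
\tau:=\min_{j,\;k\in\pa^*(j)}\frac{(B^*_{jk})^2}{1+\sum_{l}(B^*_{lk})^2}.
\]
\end{enumerate}
\end{proposition}

Part (iii) is a counterpart, for the total residual variance, of the nodewise
bounds of \citet{chen2019} and \citet{gao2022}.

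\section{Discussion}

We have derived both terms of the consistency bound of \citet{chaudhuri2025}
from the independence of a true error and a set of candidate parents. The
argument shows where each assumption enters. Equality of the variances makes the
true total $p\sigma^2$ coincide with the AM--GM lower bound, and the nonzero
coefficients make that bound strict for a graph with a deficient node.
Independence of the errors, as opposed to zero correlation, is needed only to
bound the mean gain in fit of a supergraph.

Like the original theorem, the proof is for fixed $p$, since it sums over
finitely many graphs. If $p$ grows with $n$, Proposition~\ref{prop:sharp}(iii)
still controls the population gap, but the law of large numbers and Markov's
inequality would have to be replaced by bounds that are uniform over graphs, as
in \citet{chang2024}.

\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

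\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $A$ be the set of nodes before $j$. The true parents of each $k\in A$ are
among its parents in $\gamma$, and hence come before $k$, so solving
\eqref{eq:sem} along the order expresses $X_A$ as a function of $\epsilon_A$.
The claim follows because $\pa^\gamma(j)\subseteq A$ and $j\notin A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $B$, supported on $\gamma$, have as its $j$th row the coefficients that
attain $r_j^\gamma$. The $j$th entry of the residual vector $(I_p-B)X$ is
$\epsilon_j+d_j^\T X$, where $d_j^\T$ is the $j$th row of $B^*-B$. Fix a causal
order of $\gamma$. If no node before $j$ is deficient, then
Lemma~\ref{lem:first}, applied to $\gamma$ and to $\gamma^*$, shows that
$\epsilon_j$ is uncorrelated with $d_j^\T X$, so that
\begin{equation}\label{eq:pyth}
r_j^\gamma=\sigma^2+d_j^\T\Sigma d_j .
\end{equation}

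If $\gamma\supseteq\gamma^*$, this gives $r_j^\gamma\ge\sigma^2$ for all $j$,
and the true coefficients attain $\sigma^2$. Hence $r^\gamma=p\sigma^2$.

Otherwise, let $j$ be the first deficient node and $k$ a true parent that it
lacks. Then $d_{jk}=B^*_{jk}\neq0$, so $r_j^\gamma>\sigma^2$ by \eqref{eq:pyth}.
The residual covariance matrix $K:=(I_p-B)\Sigma(I_p-B)^\T$ is positive definite
with determinant $\sigma^{2p}$. Its eigenvalues are not all equal, since that
would force $K=\sigma^2I_p$, whereas $K_{jj}=r_j^\gamma>\sigma^2$. The AM--GM
inequality for these eigenvalues is therefore strict:
\[
r^\gamma=\tr K>p(\det K)^{1/p}=p\sigma^2 .\qedhere
\]
\end{proof}

\section{Proof of posterior DAG selection consistency}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
Integrating out $b_j$ turns the $j$th factor of the likelihood into the
$\mathrm N(0,\theta(I_n+gP))$ density at $X_{j,n}$, where $P=P_{j,n}^\gamma$.
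As $P$ is a projection of rank $|\pa^\gamma(j)|$, the matrix $I_n+gP$ has
determinant $(1+g)^{|\pa^\gamma(j)|}$ and inverse $\{I_n+g(I_n-P)\}/(1+g)$. The
product of the $p$ densities is thus
\[
(2\pi\theta)^{-np/2}(1+g)^{-|\gamma|/2}e^{-s/\theta},\qquad
s=\frac{ng\,(R_n^\gamma+V_n/g)}{2(1+g)}>0 .
\]
Finally, $\int_0^\infty\theta^{-np/2-1}e^{-s/\theta}\,d\theta$ is a constant
multiple of $s^{-np/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Gamma^p$ is finite, Theorem~\ref{thm:gap} gives $\delta^*>0$. Write
$S_n^\gamma:=R_n^\gamma+V_n/n$ and $S_n^*:=S_n^{\gamma^*}$. By
Lemma~\ref{lem:marg},
\begin{equation}\label{eq:bf}
\sfBF_n(\gamma):=\frac{m(D_n\mid\gamma)}{m(D_n\mid\gamma^*)}
=(1+n)^{(|\gamma^*|-|\gamma|)/2}\Big(\frac{S_n^*}{S_n^\gamma}\Big)^{np/2}.
\end{equation}
With $J=\pa^\gamma(j)$, least squares gives
$r_j^\gamma=\Sigma_{jj}-\Sigma_{jJ}\Sigma_{JJ}^{-1}\Sigma_{Jj}$, and the $j$th
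term of $R_n^\gamma$ is the same continuous function evaluated at
$\widehat\Sigma_n$. The weak law of large numbers therefore gives
$S_n^\gamma\to r^\gamma>0$ in probability for every $\gamma$.

\emph{Graphs that omit an edge.} If $\gamma\not\supseteq\gamma^*$, then
$\log(S_n^\gamma/S_n^*)\ge\delta^*+o_p(1)$, and \eqref{eq:bf} yields
\begin{equation}\label{eq:under}
\sfBF_n(\gamma)\le(1+n)^{|\gamma^*|/2}
\exp\Big\{-\frac{np}{2}\big(\delta^*+o_p(1)\big)\Big\}.
\end{equation}

\emph{Supergraphs.} If $\gamma\supseteq\gamma^*$, then $X_{j,n}-\epsilon_{j,n}$
lies in the range of $P_{j,n}^\gamma$, so
\[
nR_n^\gamma=\sum_{j=1}^p\|\epsilon_{j,n}\|^2-Q_n^\gamma,\qquad
Q_n^\gamma:=\sum_{j=1}^p\epsilon_{j,n}^\T P_{j,n}^\gamma\epsilon_{j,n}\ge0 .
\]
In particular, $n(S_n^*-S_n^\gamma)=Q_n^\gamma-Q_n^{\gamma^*}\le Q_n^\gamma$. By
Lemma~\ref{lem:first} and the independence of the observations, $\epsilon_{j,n}$
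is independent of $P_{j,n}^\gamma$. Hence
$\sfE Q_n^\gamma=\sigma^2\sum_j\sfE\tr P_{j,n}^\gamma\le\sigma^2|\gamma|$, and
$Q_n^\gamma=O_p(1)$ by Markov's inequality. When $\gamma\neq\gamma^*$ we have
$|\gamma|\ge|\gamma^*|+1$, so \eqref{eq:bf} and the inequality $x\le e^{x-1}$
yield
\begin{equation}\label{eq:over}
\sfBF_n(\gamma)\le n^{-1/2}\exp\Big(\frac{p\,Q_n^\gamma}{2S_n^\gamma}\Big)
=n^{-1/2}\exp\{O_p(1)\}.
\end{equation}

To conclude, insert \eqref{eq:under} and \eqref{eq:over} into
\[
1-\pi(\gamma^*\mid D_n)
\le\sum_{\gamma\neq\gamma^*}\frac{\pi(\gamma\mid D_n)}{\pi(\gamma^*\mid D_n)}
\le C\sum_{\gamma\neq\gamma^*}\sfBF_n(\gamma).
\]
The constant $C$ and the fixed number of summands are absorbed into the $O_p(1)$
and $o_p(1)$ terms. A complete $\gamma^*$ has no strict supergraph in
$\Gamma^p$, so in that case only terms of the form \eqref{eq:under} occur.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

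\begin{proof}
Write $q_n:=\pi(\gamma^*\mid D_n)$. For every $\gamma\neq\gamma^*$,
\begin{equation}\label{eq:lower}
1-q_n\ge\pi(\gamma\mid D_n)\ge q_n\,\sfBF_n(\gamma)/C .
\end{equation}

(i) Form $\gamma$ by joining one nonadjacent pair of $\gamma^*$ in the direction
of a causal order. An extra regressor cannot increase a residual sum of squares,
so $S_n^\gamma\le S_n^*$, and $\sfBF_n(\gamma)\ge(1+n)^{-1/2}$ by \eqref{eq:bf}.
Rearranging \eqref{eq:lower} gives the claim.

(ii) Theorem~\ref{thm:main} gives the upper bound, and shows that $q_n\to1$ in
probability. If $\gamma$ attains $\delta^*$, then
$n^{-1}\log\sfBF_n(\gamma)\to-p\delta^*/2$ in probability by \eqref{eq:bf}, and
\eqref{eq:lower} gives the lower bound.

(iii) Let $\gamma\not\supseteq\gamma^*$, and take $j$, $k$, $d_j$ and $K$ as in
the proof of Theorem~\ref{thm:gap}. We have
$(\Sigma^{-1})_{kk}=\sigma^{-2}\{1+\sum_l(B^*_{lk})^2\}$, and the
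Cauchy--Schwarz inequality gives
$(B^*_{jk})^2=d_{jk}^2\le(d_j^\T\Sigma d_j)(\Sigma^{-1})_{kk}$. Thus
$K_{jj}\ge\sigma^2(1+\tau)$ by \eqref{eq:pyth}. The eigenvalues
$\lambda_1,\dots,\lambda_p$ of $K/\sigma^2$ therefore have product one and
maximum at least $1+\tau$. Since $t-1-\log t$ is nonnegative for $t>0$ and
increasing for $t\ge1$,
\[
\frac{r^\gamma}{\sigma^2}-p=\sum_{i=1}^p(\lambda_i-1-\log\lambda_i)
\ge\tau-\log(1+\tau).
\]
Minimizing over $\gamma\not\supseteq\gamma^*$ gives the bound on $\delta^*$.
\end{proof}

\end{document}
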